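\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}

\begin{document}
\title{Explicit Group Testing with Pools of Fixed Size\\ in the Subexponential Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In combinatorial group testing with pools of fixed size, a population of $n$ items contains $d$ defective ones, and each test reveals whether a chosen set of exactly $k$ items contains a defective item. Let $M=M^{[k]}(d,n)$ be the number of tests that an optimal sequential algorithm needs in the worst case. We give a deterministic algorithm which uses at most $M(\log_2 4M)^C$ tests and $n^{O(1)}M$ time, for all $k,d,n$ with $0<d\le n-k$ and $n-d\ge(\log_2 4M)^C$. Here $C$ is an absolute constant, and the algorithm is not told $d$. Under the corresponding restriction we construct covering designs and Tur\'an systems whose size is within a polylogarithmic factor of the minimum. The main tool is an explicit set of $(2mQ)^{O(1)}(Q/a)^m$ points which meets every product of $m$ subsets of size $a$ of a set of size $Q$. The factor $(Q/a)^m$ cannot be reduced.
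\end{abstract}

\section{Introduction}

Dorfman \cite{Dor} proposed in 1943 that blood samples be analysed in pools, and Li \cite{Li} later posed the problem without probabilistic assumptions. In this combinatorial form, for which we use the notation of Du and Hwang \cite{DH}, a population of $n$ items contains $d$ defective ones. A test on a subset is positive if the subset contains a defective item, and negative otherwise. Tests are made one at a time until all defective items are known. Cariolaro, Shen and Zhang \cite{CSZ} introduced the variant in which every tested subset has exactly $k$ items. They wrote $M^{[k]}(d,n)$ for the optimal worst-case number of tests and studied the cases $d=1$ and $k=2$. We consider here the problem of devising, for general $k$, $d$ and $n$, an algorithm which comes close to $M^{[k]}(d,n)$ and which can be carried out efficiently.

If pools of \emph{at most} $k$ items are allowed, then simple splitting algorithms perform well (see \cite{Geb}). With pools of exactly $k$ items, these algorithms become available after the first negative test, whose items can be used to fill up later pools. The difficulty is to obtain that first negative test. For this one needs a list of $k$-sets such that every $d$-set is disjoint from one of them. Such a list is a \emph{Tur\'an system}, and the complements of its members form a \emph{covering design}.

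Short lists exist by the probabilistic method \cite{ES}, but the usual ways of checking a random list, or of building one greedily, run through all $\binom nd$ defective sets. This may be far more than the number of tests. For instance, if $d\approx\sqrt n$ and $k\approx\sqrt n\ln n$, then $n^{3/2+o(1)}$ tests suffice.

Efficient deterministic constructions are known with various losses. Asymptotically optimal coverings can be constructed when $d$ and $n-k$ are fixed \cite{GKPS}. Fomin, Gaspers, Lokshtanov and Saurabh \cite{FGLS} treat all parameters and lose a factor $2^{o(n)}$. For $k=\lceil\alpha n\rceil$, with $\alpha$ fixed and $n$ large, Burjons and Rossmanith \cite{BR} obtain $(1-\alpha)^{-d-o(d)}$ sets. Naor, Schulman and Srinivasan \cite{NSS} construct related families over a fixed alphabet, which Feige \cite{Fei} used for the set cover problem, and lose a factor $d^{O(\log d)}$. Bshouty and Gabizon \cite{BG} construct cover-free families whose size is optimal up to a term $o(1)$ in the exponent.

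In this paper we reduce the loss to a fixed power of the logarithm of the optimum, provided that $n-d$ is at least such a power. We prove this for Tur\'an systems and covering designs in Corollary \ref{cor:cover}, and for group testing in Theorem \ref{thm:gt}. If $d\le n/2$ and $n$ is large, the proviso holds whenever $M^{[k]}(d,n)\le 2^{n^c}$, where $c>0$ is an absolute constant. It therefore holds for all such instances that can be solved with polynomially many tests. For $k=\lceil\alpha n\rceil$ and $n$ at least a fixed polynomial in $d$, we obtain $O_\alpha(d^{O(1)})(1-\alpha)^{-d}$ sets. We also construct, in polynomial time, set cover instances on at most $N$ elements with integrality gap $\ln N-O(\ln\ln N)$. The exponents in our bounds are large, and we make no attempt to optimize them.

All these results rest on Theorem \ref{thm:box}, which concerns sets of points meeting every combinatorial box with sides of a given size. Walks on expanders \cite{AKS} and the construction of Linial, Luby, Saks and Zuckerman \cite{LLSZ} give such sets with size polynomial in the reciprocal of the volume of the box. We need the dependence to be linear. As in \cite{NSS}, we split the coordinates into groups small enough for exhaustive search. We have polynomially many groups, however, so even a constant loss in each would be too much. We give each group lists so short that they rarely succeed twice, and then regard the choice of a list as a single coordinate of a smaller problem of the same kind. The principle of allowing each subproblem only a few trials also appears, in a randomized setting, in \cite{LSWZ}.

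\section{Preliminary results}

Throughout, $d\ge1$ and $1\le k\le n-d$. We put $g=n-d$, $M=M^{[k]}(d,n)$ and $[s]=\{1,\dots,s\}$. An item which is not defective is \emph{pure}, and so is a set of such items. A \emph{pool} is a set of $k$ items. A \emph{$(k,d,n)$-system} is a list of pools such that every set of at most $d$ items is disjoint from one of them. The least length of such a list is denoted by $T$. It is both the Tur\'an number $T(n,g,k)$ and the covering number $C(n,n-k,d)$. All constructions below are deterministic. We write
\[
P=\binom gk\Big/\binom nk=\binom{n-k}{d}\Big/\binom nd,\qquad U=\frac{g}{kP}.
\]
Thus $P$ is the probability that a random pool is pure, and
\begin{equation}\label{eq:P}
P\le (g/n)^k\le e^{-dk/n},\qquad P\le (1-k/n)^d .
\end{equation}
The facts in this section are standard, and we include short proofs.

\begin{prop}\label{p:T}
$T\ge\max\{d+1,\,1/P\}$. If $(d+1)k\le n$, then $T=d+1$.
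\end{prop}
\begin{proof}
Any $d$ pools are all met by some $d$-set. Each pool is disjoint from a fraction $P$ of the $d$-sets. Finally, $d+1$ disjoint pools form a system.
\end{proof}

\begin{prop}\label{p:M}
$M\ge\max\{T-1,\ \lceil g/k\rceil,\ \log_2\binom nd\}$. In particular $M\ge d$.
\end{prop}
\begin{proof}
Run an optimal algorithm, and answer positively for as long as some defective set is consistent with doing so. If the algorithm reaches a pool which must be negative, then the pools chosen so far, including this one, form a system. Otherwise it stops with a unique consistent defective set, and we obtain a system by adding a pool disjoint from that set. Hence $T\le M+1$.

Next, fewer than $g/k$ negative tests leave more than $d$ items untested, so they do not determine the defective set. The last bound is the information-theoretic one.
\end{proof}

The next proposition is a simple relative of de Caen's bound \cite{dC}.

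\begin{prop}\label{p:U}
$U\le 11M$. If $(d+1)k>n$, then also $U\le 2eT$.
\end{prop}
\begin{proof}
Let $u=\lfloor g/k\rfloor$. Since $k(u-1)\le g-k$, we have
\begin{equation}\label{eq:u}
\binom{g+u-1}{k}\Big/\binom gk\le\Big(1+\frac{u-1}{g-k+1}\Big)^k\le e .
\end{equation}
Suppose that $d\ge u-1$, as is the case when $(d+1)k>n$. Every set of $g+u-1$ items contains at least $u$ members of a system. Otherwise, deleting one item from each of these members would leave at least $g$ items containing no member. Averaging over all such sets and using \eqref{eq:u} gives $eTP\ge u\ge g/(2k)$. Hence $U\le2eT\le 2e(M+1)\le 11M$.

If $d<u-1$, then \eqref{eq:u} gives $1/P\le e$, so $U\le eg/k\le eM$.
\end{proof}

\begin{prop}\label{p:pad}
Once a pure pool is known, all defective items can be found with at most $\lceil g/k\rceil+d(1+\lceil\log_2k\rceil)$ further tests, in time $n^{O(1)}$ and without knowledge of $d$.
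\end{prop}
\begin{proof}
We can test any set of at most $k$ unclassified items by filling it up with items of the pure pool. Repeatedly test $k$ unclassified items, or all of them if fewer remain. If the test is negative, classify them as pure. If it is positive, find and classify one defective item among them by halving.
\end{proof}

We shall also use the method of conditional probabilities \cite{Rag} in the following form.

\begin{prop}\label{p:cond}
Let a random object be generated by $w$ successive choices, each with at most $q$ outcomes. Let $\mathcal E$ be a list of events concerning this object, and let $p_E$ be the probability of $E\in\mathcal E$. Let $0<\delta\le1/2$. Suppose that $\delta$, and the probability of any $E\in\mathcal E$ given any initial segment of the choices, can be computed in time $t$. If
\[
\sum_{E\in\mathcal E}\exp(-\delta^2p_Es/3)\le\frac14,
\]
then in time $|\mathcal E|(2swqt)^{O(1)}$ we can find $s$ objects such that each $E\in\mathcal E$ holds for at least $(1-\delta)p_Es$ and at most $(1+\delta)p_Es$ of them.
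\end{prop}
\begin{proof}
Take $s$ independent objects, let $N_E$ count those for which $E$ holds, and put
\[
\Psi=\sum_{E\in\mathcal E}\Big((1+\delta)^{N_E-(1+\delta)p_Es}+(1-\delta)^{N_E-(1-\delta)p_Es}\Big).
\]
The usual proof of Chernoff's inequality gives $\mathbb E\Psi\le1/2$, and $\Psi<1$ implies the conclusion. By independence, each term of a conditional expectation of $\Psi$ is an explicit product. Make the $sw$ choices in turn, each time minimizing this conditional expectation, evaluated to within $1/(8sw)$. At the end $\Psi\le3/4$.
\end{proof}

\section{Hitting boxes}

An \emph{$a$-box} in $[Q]^m$ is a product $A_1\times\dots\times A_m$ of $a$-subsets of $[Q]$. A list of points which meets every $a$-box is called a \emph{$(Q,a,m)$-net}. Put $\theta=a/Q$. A random $a$-box contains a given point with probability $\theta^m$, so every net has at least $\theta^{-m}$ points.

A list of $X$ points meets at most a fraction $X\theta^m$ of the $a$-boxes. The following proposition gives, in low dimension, a small collection of lists which attains this success rate almost exactly for \emph{every} box. It is essential that the exponent $7$ in the running time does not depend on $c$.

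\begin{prop}\label{p:gadget}
For every integer $c\ge1$ there is an integer $c'\ge c$ with the following property. Let $B\ge c'$ and $1\le b\le B$ be integers, let $Q\le B^c$ be a power of two, and let $\theta=a/Q$ with $a\in[Q]$. In time $2^{B^7}$ we can compute a power of two $S\le B^{c'}$, an integer $X\ge1$, and lists $\mathcal L_1,\dots,\mathcal L_S$, each of $X$ points of $[Q]^b$, such that every $a$-box is met by at least
\[
(1-B^{-c})\,SX\theta^b
\]
of the lists.
\end{prop}

\begin{proof}
In this proof the implied constants depend only on $c$, and $B$ is large in terms of $c$. Put
\[
\delta=\frac{B^{-c}}{3},\qquad R=\lceil B^5/\theta\rceil,\qquad L=\theta R,\qquad X=\max\{1,\lfloor\delta\theta^{-b}\rfloor\}.
\]
Then $R\le B^{c+5}$ and $B^5\le L\le B^5+1$. Also $X\ge\delta\theta^{-b}/2$ and $X-1\le\delta\theta^{-b}$.

\medskip\noindent\textbf{Step 1: boxes with short sides.}
Call $W=W_1\times\dots\times W_b\subseteq[R]^b$ \emph{regular} if $\big||W_i|-L\big|\le B^{-2}L$ for every $i$. The sides of such a box have at most $2B^5$ elements, so the number of regular boxes is at most $(R+1)^{2B^6}=2^{O(B^6\log B)}$. The volume
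\[
v(W)=\frac{|W|}{R^b}=\theta^b\prod_{i=1}^b\frac{|W_i|}{L}
\]
of a regular box lies between $\theta^b/2$ and $2\theta^b$. Hence $(X-1)v(W)\le2\delta$ and $Xv(W)\ge\delta/4$. A list of $X$ independent uniform points of $[R]^b$ therefore meets $W$ with probability
\[
p_W\ge Xv(W)-\binom X2v(W)^2\ge(1-\delta)Xv(W)\ge\delta/8 .
\]
Let $S_1$ be the least power of two with $S_1\ge\delta^{-3}B^7$. Then
\[
\sum_W\exp(-\delta^2p_WS_1/3)\le 2^{O(B^6\log B)}e^{-B^7/24}\le1/4 .
\]
By Proposition \ref{p:cond} we find lists $\mathcal K_1,\dots,\mathcal K_{S_1}$, each of $X$ points of $[R]^b$, such that
\begin{equation}\label{eq:K}
\frac{|\{j:\mathcal K_j\text{ meets }W\}|}{S_1}\ge(1-\delta)^2Xv(W)\qquad\text{for every regular }W .
\end{equation}
A list is generated by $Xb=2^{O(B\log B)}$ choices from $[R]$, and the required conditional probabilities are computable in time $2^{O(B\log B)}$. So this step takes time $2^{O(B^6\log B)}$.

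\medskip\noindent\textbf{Step 2: sampling the sides.}
Let $r=c^2+2c+2$. Let $\mathcal H$ be a family of maps $h:[b]\times[R]\to[Q]$ such that, for uniform $h\in\mathcal H$, the values of $h$ are uniform and $2r$-wise independent. To obtain one, take the least field of characteristic two with at least $\max\{2,Q,bR\}$ elements, evaluate all polynomials of degree less than $2r$ at $bR$ fixed points, and keep $\log_2Q$ bits of each value. Then $|\mathcal H|$ is a power of two and $|\mathcal H|=B^{O(1)}$.

Fix an $a$-box $A=A_1\times\dots\times A_b$, and define
\[
W_i(h)=\{y\in[R]:h(i,y)\in A_i\},\qquad Z_i=\frac{|W_i(h)|}{L}-1 .
\]
Let $G$ be the event that $|Z_i|\le B^{-2}$ for all $i$, that is, that $W(h)=\prod_iW_i(h)$ is regular. We claim that
\begin{equation}\label{eq:prod}
\mathbb E\Big[\mathbf 1_G\prod_{i=1}^b(1+Z_i)\Big]\ge1-\delta .
\end{equation}

The variable $LZ_i$ is a sum of $R$ centred indicators, each of an event of probability $\theta$, and these are $2r$-wise independent. In the expansion of its $2r$-th moment, only terms in which no indicator occurs exactly once survive. Such a term with $j\le r$ distinct indicators is at most $\theta^j$ in absolute value. Hence $\mathbb E(LZ_i)^{2r}=O(L^r)$. By Markov's inequality,
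\[
\Pr[\,|Z_i|>B^{-2}]=O\big((B^4/L)^r\big)=O(B^{-r}),\qquad\text{so}\qquad \Pr[\bar G]=O(B^{1-r}).
\]
Let $e_j$ be the $j$-th elementary symmetric polynomial in $Z_1,\dots,Z_b$, with $e_j=0$ for $j>b$, and put $\Pi=1+e_1+\dots+e_c$. Since the values of $h$ are $c$-wise independent, $\mathbb E\Pi=1$. We always have $|Z_i|\le Q$, so $|\Pi|\le2(BQ)^c\le2B^{c(c+1)}$. On $G$ we have $|e_j|\le B^{-j}$ for every $j$, so $\prod_i(1+Z_i)\ge\Pi-2B^{-c-1}$. The left side of \eqref{eq:prod} is therefore at least
\[
1-2B^{c(c+1)}\Pr[\bar G]-2B^{-c-1}=1-O(B^{-c-1})\ge1-\delta .
\]

\medskip\noindent\textbf{Step 3: the lists.}
For $h\in\mathcal H$ and $j\in[S_1]$, let $\mathcal L_{h,j}$ be the image of $\mathcal K_j$ under the map
\[
(y_1,\dots,y_b)\mapsto\big(h(1,y_1),\dots,h(b,y_b)\big).
\]
The number of these lists is $S=|\mathcal H|S_1=B^{O(1)}$, a power of two. The list $\mathcal L_{h,j}$ meets $A$ exactly when $\mathcal K_j$ meets $W(h)$. Moreover $v(W(h))=\theta^b\prod_i(1+Z_i)$. By \eqref{eq:K} and \eqref{eq:prod}, the fraction of the lists which meet $A$ is at least
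\[
(1-\delta)^3X\theta^b\ge(1-B^{-c})X\theta^b .
\]
The total time is $2^{O(B^6\log B)}\le2^{B^7}$.
\end{proof}

\begin{thm}\label{thm:box}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all integers $m\ge1$ and $1\le a\le Q$, a $(Q,a,m)$-net with at most
\[
(2mQ)^{C_\varepsilon}(Q/a)^m
\]
points can be constructed in time $(2mQ)^{C_\varepsilon}(Q/a)^m+2^{C_\varepsilon(mQ)^\varepsilon}$.
\end{thm}

\begin{proof}
We may assume that $\varepsilon\le1$. Let $Q_0$ be the power of two with $2mQ\le Q_0<4mQ$, and put $a_0=a\lfloor Q_0/Q\rfloor$. Reduction modulo $Q$ turns a $(Q_0,a_0,m)$-net into a $(Q,a,m)$-net. Writing $\theta_0=a_0/Q_0$, we have
\[
\theta_0^{-m}\le\Big(1-\frac1{2m}\Big)^{-m}(Q/a)^m\le2(Q/a)^m .
\]

Put $J=c_0=\lceil7/\varepsilon\rceil$, and let $c_{j+1}$ be the constant which Proposition \ref{p:gadget} associates with $c_j$. Let
\[
B=\max\{c_J,\lceil(4mQ)^{\varepsilon/7}\rceil\},\qquad m_j=\lfloor m/B^j\rfloor,\qquad b_j=m_j-Bm_{j+1}.
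\]
Then $B^{c_0}\ge4mQ$. In particular $Q_0\le B^{c_0}$ and $m_J=0$.

Suppose that $j<J$, that $Q_j\le B^{c_j}$ is a power of two, and that $\theta_j=a_j/Q_j$ with $a_j\in[Q_j]$. Apply Proposition \ref{p:gadget} to $Q_j$ and $a_j$ with $c=c_j$ and $b=B$. It gives $Q_{j+1}\le B^{c_{j+1}}$ lists $\mathcal L_s$, each of $X_j$ points. Define
\begin{equation}\label{eq:next}
a_{j+1}=\big\lceil(1-B^{-c_j})\,Q_{j+1}X_j\theta_j^B\big\rceil .
\end{equation}
Every $a_j$-box in $[Q_j]^B$ is met by at least $a_{j+1}$ of the lists. In particular $a_{j+1}\in[Q_{j+1}]$, and the recursion can continue.

If $b_j>0$, apply the proposition also with $b=b_j$, and let $F_j$ be the concatenation of all the resulting lists. Then $F_j$ is a $(Q_j,a_j,b_j)$-net. The fraction of lists meeting a box cannot exceed $1$, so each list has at most $2\theta_j^{-b_j}$ points. Hence
\begin{equation}\label{eq:F}
|F_j|\le2B^{c_{j+1}}\theta_j^{-b_j}.
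\end{equation}
If $b_j=0$, let $F_j$ consist of the empty tuple.

We now construct $(Q_j,a_j,m_j)$-nets $H_j$ by downward induction. Let $H_J$ consist of the empty tuple, and let $H_j$ be the concatenation of the products
\[
\mathcal L_{s_1}\times\dots\times\mathcal L_{s_{m_{j+1}}}\times F_j,\qquad (s_1,\dots,s_{m_{j+1}})\in H_{j+1}.
\]
To see that $H_j$ is a net, write an $a_j$-box as the product of $m_{j+1}$ boxes of dimension $B$ and one box of dimension $b_j$. For the $i$-th box of dimension $B$, let $A'_i$ be the set of those $s$ for which $\mathcal L_s$ meets it. Then $|A_i'|\ge a_{j+1}$, so $H_{j+1}$ has a point in $\prod_iA'_i$. The corresponding product meets the given box.

We have $|H_j|=|H_{j+1}|\,X_j^{m_{j+1}}|F_j|$. By \eqref{eq:next} and \eqref{eq:F},
\[
|H_j|\,\theta_j^{m_j}\le 2B^{c_{j+1}}(1-B^{-c_j})^{-m_{j+1}}\,|H_{j+1}|\,\theta_{j+1}^{m_{j+1}}
\le4B^{c_{j+1}}\,|H_{j+1}|\,\theta_{j+1}^{m_{j+1}},
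\]
where we used $B^{c_j}\ge4m$. Thus $|H_0|\le(4B^{c_J})^J\theta_0^{-m}$, which is the required bound. The construction consists of at most $2J$ applications of Proposition \ref{p:gadget}, followed by writing out $H_J,\dots,H_0$, none of which is longer than $H_0$. This gives the stated time.
\end{proof}

From now on we use Theorem \ref{thm:box} only with $\varepsilon=1/200$. We fix a sufficiently large absolute constant $\Lambda_0$. In the next two sections $\Lambda\ge\Lambda_0$ is a given integer and $K=\Lambda^{10}$. If $mQ\le K^{14}$, then the last term in the running time of Theorem \ref{thm:box} is at most $2^\Lambda$.

\section{The case of small $k$}

When $k$ is small, we divide the items into $k$ classes with nearly equal numbers of pure items, and use a net to select one item from each class. The reduction modulo primes in the proof is that of \cite{FKS}.

\begin{thm}\label{thm:smallk}
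Suppose that $k\le K$, $g\ge2K^6$ and $(n/g)^k\le2^\Lambda$. Then a $(k,d,n)$-system with at most $\Lambda^{O(1)}g(n/g)^k$ members can be constructed in time $n^{O(1)}2^\Lambda$.
\end{thm}

\begin{proof}
Choose a prime $n_0$ with $K^5n/g\le n_0\le2K^5n/g$. Then $n/n_0\ge K$ and $\log_2n_0\le K$. Cover the population by $r=\lceil n/n_0\rceil$ parts of exactly $n_0$ items each, and label the items of each part $0,\dots,n_0-1$. We have $r\le(1+1/K)n/n_0\le g$. Putting $g_0=\lceil g/r\rceil$, we get
\begin{equation}\label{eq:g0}
K^5/2\le g_0\le\min\{2K^5,n_0\},\qquad \frac{n_0}{g_0}\le\Big(1+\frac1K\Big)\frac ng .
\end{equation}
Whatever the defective set, some part contains a set $G_0$ of $g_0$ pure items.

Let $\mathcal P=\{n_0\}$ if $n_0\le K^{14}$. Otherwise let $\mathcal P$ be the set of primes between $K^{12}$ and $2K^{12}$. We claim that the labels of $G_0$ are distinct modulo some $\pi\in\mathcal P$. This is clear in the first case. In the second case, the product of their differences has at most $\binom{g_0}2\log_2n_0\le2K^{11}$ prime divisors, while $|\mathcal P|>2K^{11}$. In both cases every $\pi\in\mathcal P$ satisfies $\max\{K^5,g_0\}\le\pi\le K^{14}$, and every residue class modulo $\pi$ contains at most
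\[
w=\lceil n_0/\pi\rceil\le(1+1/K)\,n_0/\pi
\]
labels.

For $\pi\in\mathcal P$, put $Q=\lfloor\pi/k\rfloor$ and fix disjoint ordered sets $I_1,\dots,I_k$ of $Q$ residues each. Suppose that the labels of $G_0$ are distinct modulo $\pi$. Consider a random map $\varphi(v)=\alpha v+\beta\bmod\pi$ with $\alpha\ne0$. It sends two distinct residues to a uniform pair of distinct residues. So $|\varphi(G_0)\cap I_i|$ has mean $\mu=g_0Q/\pi\ge K^4/4$ and variance at most $\mu$. By Chebyshev's inequality, it is less than $(1-1/K)\mu$ with probability at most $4/K^2$. Since $k\le K$, there is a map $\varphi$ for which
\begin{equation}\label{eq:split}
|\varphi(G_0)\cap I_i|\ge a:=\lceil(1-1/K)\mu\rceil\qquad(i=1,\dots,k).
\end{equation}

For each $\pi\in\mathcal P$ let $H_\pi$ be the $(Q,a,k)$-net given by Theorem \ref{thm:box}. For every part, every $\pi\in\mathcal P$, every map $\varphi$ and every $x\in H_\pi$, list all sets $\{v_1,\dots,v_k\}$ of items of that part such that $\varphi(v_i)$ is the $x_i$-th element of $I_i$ for each $i$. There are at most $w^k$ such sets, and they are pools because the $I_i$ are disjoint. By \eqref{eq:split} and the definition of a net, one of the listed pools lies in $G_0$. So we have a system.

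Finally, \eqref{eq:g0} gives
\[
\Big(\frac{wQ}{a}\Big)^k\le\Big(\frac{(1+1/K)^2}{1-1/K}\cdot\frac ng\Big)^k=O\big((n/g)^k\big).
\]
There are at most $g$ parts and $K^{O(1)}$ pairs $(\pi,\varphi)$, and $kQ\le K^{14}$. The bounds on size and time follow.
\end{proof}

\section{The case of small $d$}

When $d$ is small, we form each pool as a union of many small pure sets. Building a large set in small steps is also the approach of \cite{BR}. Here each small set is taken from a different partition of the population. The requirements on the steps then form a box, and the sides of this box have a size which is known in advance.

\begin{thm}\label{thm:smalld}
Let $\rho=1-k/n$. Suppose that $d\le\Lambda^4$, $n-k\ge K$ and $\rho^{-d}\le2^\Lambda$. Then a $(k,d,n)$-system with at most $\Lambda^{O(1)}\rho^{-d}$ members can be constructed in time $n^{O(1)}2^\Lambda$.
\end{thm}

\begin{proof}
Put $\lambda=d\ln(1/\rho)\le\Lambda$, $Q=2d\Lambda$ and $\delta=1/(2d)$. Let $m$ be the least integer such that
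\[
\sigma:=(1-1/Q)^m\le\frac{\rho}{1+\delta}.
\]
Then $\sigma\ge\rho/4$ and
\[
1\le m\le1+Q\Big(\ln\frac1\rho+\frac1d\Big)=1+2\Lambda(\lambda+1)\le3\Lambda^2 .
\]
Put $z=d/Q=1/(2\Lambda)$. Since $-\ln(1-z)\le z+z^2$, we have
\[
\ln\Big(\frac{Q}{Q-d}\Big)^m\le mz+mz^2\le\lambda+1+\frac1{2\Lambda}+\frac34\le\lambda+2 .
\]
As $mQ\le6\Lambda^7$, Theorem \ref{thm:box} gives a $(Q,Q-d,m)$-net $H$ with $|H|\le\Lambda^{O(1)}\rho^{-d}$.

We now give each item $v$ a label $\ell(v)\in[Q]^m$. For $x\in H$, let $E_x$ be the event that a uniform label differs from $x$ in every coordinate. It has probability $\sigma$. We have
\[
\frac{\delta^2\sigma n}{3}\ge\frac{n-k}{48d^2}\ge\frac{\Lambda^2}{48}\ge\ln(4|H|).
\]
By Proposition \ref{p:cond} we can find, in time $n^{O(1)}|H|$, labels such that each $E_x$ holds for at most $(1+\delta)\sigma n\le n-k$ items. Consequently, for every $x\in H$, the set
\[
V_x=\{v:\ \ell(v)_i=x_i\text{ for some }i\in[m]\}
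\]
has at least $k$ items. Choose one pool inside each $V_x$.

Let $D$ be a set of at most $d$ items. Each of the sets
\[
A_i=[Q]\setminus\{\ell(v)_i:v\in D\}\qquad(i=1,\dots,m)
\]
has at least $Q-d$ elements. So $H$ has a point $x$ in $A_1\times\dots\times A_m$, and for this point $V_x\cap D=\emptyset$. The chosen pools therefore form a system.
\end{proof}

\section{The general case}

Given $k$, $d$ and $n$, we now take
\[
\Lambda=\max\{\Lambda_0,\ 2+\lceil\log_2(1/P)\rceil\},\qquad K=\Lambda^{10}.
\]
Then $4/P\le2^\Lambda=O(1/P)$. By \eqref{eq:P} we also have
\begin{equation}\label{eq:dk}
dk/n\le\Lambda .
\end{equation}

\begin{thm}\label{thm:main}
There is an absolute integer constant $C_0$ such that, whenever $n-d\ge\Lambda^{C_0}$, a $(k,d,n)$-system with at most $\Lambda^{C_0}U$ members can be constructed in time $n^{O(1)}/P$.
\end{thm}

\begin{proof}
We distinguish four cases, which together cover all possibilities.

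\medskip\noindent\textbf{Case 1: $k\le K$.}
Taking $C_0\ge61$, we have $g\ge2K^6$. By \eqref{eq:P}, Theorem \ref{thm:smallk} applies. It gives at most $\Lambda^{O(1)}g/P\le\Lambda^{O(1)}KU$ pools.

\medskip\noindent\textbf{Case 2: $d\le\Lambda^4$ and $n-k\ge K$.}
By \eqref{eq:P}, Theorem \ref{thm:smalld} applies. It gives at most $\Lambda^{O(1)}/P\le\Lambda^{O(1)}U$ pools.

\medskip\noindent\textbf{Case 3: $d>\Lambda^4$ and $k>K$.}
Put
\[
r=\lfloor d/\Lambda^3\rfloor,\qquad n_0=\lfloor n/r\rfloor,\qquad d_0=\lfloor d/r\rfloor ,
\]
and take $r$ disjoint sets of $n_0$ items. One of them contains at most $d_0$ defective items. It is therefore enough to place a copy of a $(k,d_0,n_0)$-system on each of them.

We have $1\le d_0\le2\Lambda^3\le\Lambda^4$. By \eqref{eq:dk}, $r\le n/(k\Lambda^2)$. Hence $n_0\ge k\Lambda^2$, and in particular $n_0-k\ge K$. Moreover $k/n_0\le\Lambda^{-2}$ and $n/r\le(1+\Lambda^{-2})n_0$, so
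\[
-d_0\ln\Big(1-\frac k{n_0}\Big)\le\frac{dk}{rn_0}\,(1+\Lambda^{-2})\le\frac{dk}{n}\,(1+\Lambda^{-2})^2\le\frac{dk}n+1 .
\]
By \eqref{eq:P}, $(1-k/n_0)^{-d_0}\le e/P\le2^\Lambda$. Thus Theorem \ref{thm:smalld} gives a $(k,d_0,n_0)$-system with at most $\Lambda^{O(1)}/P$ members. Finally $d\le\Lambda n/k\le n/2$, so $r\le n/k\le2g/k$. The total number of pools is at most $\Lambda^{O(1)}U$.

\medskip\noindent\textbf{Case 4: $d\le\Lambda^4$ and $n-k<K$.}
Put $\kappa=n-k$, so that $d\le\kappa<K$. We must cover all $d$-sets by $\kappa$-sets. Since $(n/K)^d\le1/P$, we can apply Theorem \ref{thm:smalld} with pools of size $n-K$. Taking complements, we obtain at most $\Lambda^{O(1)}(n/K)^d$ sets of size $K$ which cover all $d$-sets.

A random $\kappa$-subset of $[K]$, chosen one element at a time, contains a given $d$-set with probability $p=\binom\kappa d/\binom Kd\ge K^{-d}$. Apply Proposition \ref{p:cond} with $\delta=1/2$ and $s=\lceil\Lambda^5/p\rceil$. This is allowed because $\Lambda^5\ge12\ln(4K^d)$. We get $s$ subsets of $[K]$ of size $\kappa$ which cover all $d$-subsets of $[K]$. The time needed is $K^{O(d)}$. If $C_0$ is large enough, then $n\ge\Lambda^{C_0}$ makes this at most $(n/K)^d\le1/P$.

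Place a copy of this covering on each of the $K$-sets, and take complements in the population. Since $(n/K)^d\le\binom nd/\binom Kd$, the resulting system has at most
\[
\Lambda^{O(1)}\Big(\frac nK\Big)^d\binom Kd\Big/\binom\kappa d\le\Lambda^{O(1)}/P
\]
members.

\medskip
In every case the time is $n^{O(1)}2^\Lambda=n^{O(1)}/P$.
\end{proof}

\begin{cor}\label{cor:cover}
There is an absolute constant $C$ such that, whenever $n-d\ge(\log_24T)^C$, a $(k,d,n)$-system with at most $T(\log_24T)^C$ members can be constructed in time $n^{O(1)}T$. Equivalently, under this condition we can cover all $d$-subsets of an $n$-set by that many blocks of size $n-k$.
\end{cor}
\begin{proof}
If $(d+1)k\le n$, take $d+1$ disjoint pools. Otherwise $U\le2eT$ by Proposition \ref{p:U}. Since $1/P\le T$, we have $\Lambda\le(\log_24T)^{O(1)}$, and Theorem \ref{thm:main} applies.
\end{proof}

We now return to group testing.

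\begin{thm}\label{thm:gt}
There are an absolute constant $C$ and a deterministic sequential algorithm, which is given only $n$ and $k$ and tests only sets of exactly $k$ items, with the following property. Suppose that the number $d$ of defective items satisfies $1\le d\le n-k$ and
\[
n-d\ge(\log_24M)^C,\qquad\text{where }M=M^{[k]}(d,n).
\]
Then the algorithm identifies all defective items with at most $M(\log_24M)^C$ tests, in time $n^{O(1)}M$.
\end{thm}

\begin{proof}
For $1\le d'\le n-k$, write $P(d')$, $\Lambda(d')$ and $U(d')$ for the quantities belonging to $(k,d',n)$. Put $N(d')=\Lambda(d')^{C_0}U(d')$, and call $d'$ \emph{admissible} if $n-d'\ge\Lambda(d')^{C_0}$. By Propositions \ref{p:T} and \ref{p:M} we have $1/P(d)\le M+1$. Hence $\Lambda=\Lambda(d)\le(\log_24M)^{O(1)}$, and $d$ is admissible if $C$ is large enough.

The algorithm works in rounds $j=1,2,\dots$. In round $j$ it looks for the largest admissible $d'$ with $N(d')\le2^j$. If there is one, it constructs the $(k,d',n)$-system of Theorem \ref{thm:main} and tests its members. As soon as a test is negative, it finishes as in Proposition \ref{p:pad}.

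In the first round with $2^j\ge N(d)$ we have $d'\ge d$. So a negative test occurs in that round at the latest. By Proposition \ref{p:U}, the number of tests up to this point is at most
\[
4N(d)\le44\Lambda^{C_0}M .
\]
Round $j$ takes time $n^{O(1)}2^j$, because $1/P(d')\le N(d')$. Since $\Lambda^{C_0}\le n$, all the rounds together take time $n^{O(1)}M$.

By \eqref{eq:dk}, $\log_2k\le\log_2\Lambda+\log_2(n/d)$. Proposition \ref{p:M} shows that each of $\lceil g/k\rceil$, $d$ and $d\log_2(n/d)$ is at most $M$. The final stage therefore uses at most
\[
\lceil g/k\rceil+d(1+\lceil\log_2k\rceil)\le(4+\log_2\Lambda)M
\]
tests. This completes the proof.
\end{proof}

We note two further consequences of Theorem \ref{thm:main}. The first replaces the factor $(1-\alpha)^{-o(d)}$ in the construction of bisectors in \cite{BR} by a polynomial in $d$, for large $n$.

\begin{cor}
For every fixed $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. If $n\ge C_\alpha d^{C_0}$ and $k=\lceil\alpha n\rceil$, then a $(k,d,n)$-system with at most $C_\alpha d^{C_0}(1-\alpha)^{-d}$ members can be constructed in time $n^{O(1)}(1-\alpha)^{-d}$. Every such system has at least $(1-\alpha)^{-d}$ members.
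\end{cor}
\begin{proof}
For $C_\alpha$ large enough we have
\[
(1-\alpha)^{-d}\le\frac1P\le\Big(\frac{n}{n-k-d}\Big)^d\le2(1-\alpha)^{-d}.
\]
Hence $\Lambda=O_\alpha(d)$ and $U\le1/(\alpha P)$. Apply Theorem \ref{thm:main} and Proposition \ref{p:T}.
\end{proof}

Let $\tau$ and $\tau^*$ denote the transversal number and the fractional transversal number of a hypergraph. If there are $N$ edges, then $\tau\le(1+\ln N)\tau^*$ \cite{Lov}. The ratio $\tau/\tau^*$ is the integrality gap of the corresponding set cover instance.

\begin{cor}
For all large $N$ we can construct, in time $N^{O(1)}$, a hypergraph with at most $N$ edges for which $\tau/\tau^*\ge\ln N-O(\ln\ln N)$.
\end{cor}
\begin{proof}
Put $\lambda=\lfloor\ln N-(2C_0+1)\ln\ln N\rfloor$, $k=\lambda^{C_0}$, $n=k^2$ and $d=\lambda k$. Then
\[
\ln(1/P)\le\frac{dk}{g-k+1}\le\lambda+1 ,
\]
so $\Lambda\le2\lambda$ and $g\ge\Lambda^{C_0}$. Theorem \ref{thm:main} gives a system with at most $(2\lambda)^{C_0}ke^{\lambda+1}\le N$ members. No $d$-set meets all of them, so $\tau>\lambda k$. Giving every item weight $1/k$ shows that $\tau^*\le k$.
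\end{proof}

Our method does not settle the case in which $n-d$ is smaller than a fixed power of $\log T$, for example $d=k=\lfloor n^{0.9}\rfloor$. In that range there are too few pure items for the even division used in Theorem \ref{thm:smallk}, and too few items for the labelling used in Theorem \ref{thm:smalld}. We have not been able to remove the restriction, although we believe it to be unnecessary.

\begin{conj}
Corollary \ref{cor:cover} and Theorem \ref{thm:gt} hold for all $k$, $d$ and $n$ with $1\le d\le n-k$.
\end{conj}

\end{document}
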